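\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Xcal}{{\mathcal X}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\cro}{\mathrm{cr}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Notes on Classes that Compress into a Single Instance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample compression scheme keeps a few instances of a labeled sample, together with a bounded amount of side information, and recovers all the labels from them. Ben-David \cite{BD} showed that classes of VC-dimension 1 have the structure of a tree, and deduced that for them one instance is enough.

We ask for the converse: which classes can be compressed into a single instance? We show that they all come from VC-dimension 1. A class has such a scheme if and only if it is obtained from a class of dimension 1 by taking parities of boundedly many points. Equivalently, its concepts can be linearly ordered so that every instance changes its label a bounded number of times. No assumption is made on the domain or on the reconstructed hypotheses.

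The main step is a metric statement: a class over $n$ points that compresses into a single instance has a spanning tree of Hamming length $O(n)$. Counting labelings gives only $O(n \log n)$. The recent strong thin tree theorem then turns short trees into the required order.
\end{abstract}

\section{Preliminaries: Compression into a single instance}

A concept class is a nonempty set $H \subseteq \{0,1\}^{\Xcal}$, and we identify binary functions with subsets of $\Xcal$. We write $H|_S$ for the set of restrictions of members of $H$ to $S$, and $[k]$ for $\{1,\dots,k\}$. All constants hidden by $O(\cdot)$ are absolute.

\begin{definition}
A \emph{single-instance scheme with $k$ messages} for $H$ is a family of functions $g_{x,i}:\Xcal\to\{0,1\}$, for $x\in\Xcal$ and $i\in[k]$, with the following property. For every $h\in H$ and every finite nonempty $S\subseteq\Xcal$, there are $x\in S$ and $i\in[k]$ such that $g_{x,i}$ agrees with $h$ on $S$. The least such $k$ is denoted by $\comp(H)$, which is $\infty$ if there is none.
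\end{definition}

These are the compression schemes of kernel size 1 with finite side information \cite{LW,MY}. Keeping the label of $x$, or sometimes keeping no instance, can be simulated with a constant factor more messages. The functions $g_{x,i}$ need not belong to $H$. When they do, the scheme is \emph{proper}.

\begin{claim}[\cite{BD}] \label{claim_bd}
If $T$ is a class over $\mathcal Y$ with $VCdim(T)\le 1$, then there are functions $G(\emptyset)$ and $G(y)$, $y\in\mathcal Y$, such that on every finite $S\subseteq\mathcal Y$, each $t\in T$ agrees with $G(\emptyset)$ or with $G(y)$ for some $y\in S$.
\end{claim}

See \cite{AHR} for a multiclass version. In the other direction, the definition immediately bounds the number of labelings.

\begin{claim} \label{claim_growth}
$|H|_S|\le \comp(H)\,|S|$ for every finite nonempty $S$.
\end{claim}

The sufficient condition of Claim \ref{claim_bd} is not necessary, and the necessary condition of Claim \ref{claim_growth} is not sufficient. The exact condition involves two more parameters.

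\begin{definition}
\begin{enumerate}
\item The \emph{crossing number} $\cro(H)$ is the least $k$ for which $H$ has a linear order such that, for every $x\in\Xcal$, the class splits into at most $k+1$ intervals on each of which $h(x)$ is constant.
\item Let $P$ be a probability distribution with finite support $Y\subseteq\Xcal$. Let $\len_P(H)$ be the least total length of a tree with vertex set $H|_Y$, where an edge $hh'$ has length $P(h\sd h')$. The \emph{length} of $H$ is $\len(H)=\sup_P\len_P(H)$.
\end{enumerate}
\end{definition}

Listing the concepts in order gives a spanning path, so $\len(H)\le\cro(H)$.

Orders with low crossing number go back to Welzl and to Chazelle and Welzl \cite{CW}; see \cite{DK} for recent work on classes with linearly many labelings. For a finite class, their method, combined with Haussler's packing bound \cite{Ha} and Claim \ref{claim_growth}, bounds $\cro(H)$ by a function of $\comp(H)$ times $\log|H|$. That logarithm cannot be removed using Claim \ref{claim_growth} alone (Section \ref{subsec_conseq}).

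The passage from an order to a one-point description is familiar in model theory, where it underlies the VC1 property of weakly o-minimal theories \cite{ADHMS}. Linear length for tree-like families appears in \cite[Lemma 2.12]{Gu}. We know of no earlier result that derives a bounded crossing number, or a bounded length, from a single-instance scheme with side information.

\section{A structure theorem for single-instance compression}

We will use the following theorem, which is at present a preprint. It enters only in the implication ``2 implies 3'' below. The earlier result of \cite{AO} would give that implication up to a factor polynomial in $\log\log|H|$.

\begin{theorem}[Strong thin tree theorem \cite{OAI}] \label{thm_thin}
There is a constant $C_0$ such that every finite loopless $t$-edge-connected multigraph on at least two vertices has a spanning tree that contains at most a $C_0/t$ fraction of the edges of every cut.
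\end{theorem}

\begin{theorem} \label{thm_structure}
For a concept class $H$ over any domain $\Xcal$, the following are equivalent.
\begin{enumerate}
\item $\comp(H)<\infty$.
\item $\len(H)<\infty$.
\item $\cro(H)<\infty$.
\item For some $k$ there is a class $T$ over $\Xcal\times[k]$, with $VCdim(T)\le1$, such that every $h\in H$ has the form
\[h(x)=t(x,1)\oplus\dots\oplus t(x,k)\qquad\text{for some } t\in T.\]
\end{enumerate}
In 4, the class $T$ can be taken to be a chain. Furthermore,
\[\len(H)=O(\comp(H)^5),\qquad \cro(H)\le 2C_0\len(H),\qquad \comp(H)\le\cro(H)+2.\]
\end{theorem}

\begin{proof}
\noindent\textbf{1 implies 2:} Let $k=\comp(H)$, and let $P$ have finite support and rational values with common denominator $n$. Replace each $x$ by $nP(x)$ copies of itself, and give each copy the functions $g_{x,i}$. The result is a class over $n$ points that has a scheme with $k$ messages. Theorem \ref{thm_short} below gives it a spanning tree of Hamming length $O(k^5n)$. Thus $\len_P(H)=O(k^5)$. For a fixed support, $\len_P(H)$ is continuous in $P$, so the bound holds for every $P$.

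\medskip
\noindent\textbf{2 implies 3:} We first obtain a fractional tree with few crossings (compare \cite{HP}), and then round it. Let $\lambda=\len(H)$, and let $Y\subseteq\Xcal$ be finite with $|H|_Y|\ge2$. Say that an edge $hh'$ \emph{crosses} $x$ if $h(x)\ne h'(x)$.

Consider the game in which one player picks a spanning tree on $H|_Y$, the other picks $x\in Y$, and the first pays the number of edges crossing $x$. Against any distribution with support $Y$, some tree pays at most $\lambda$ on average. By continuity this holds for every distribution on $Y$. By the minimax theorem, some mixture of trees pays at most $\lambda$ against every $x$. The payoffs are integers, so this mixture can be taken uniform over a list of $t$ trees.

The union of these trees, with multiplicities, is $t$-edge-connected. For each $x\in Y$, the edges crossing $x$, if there are any, form a cut of size at most $\lambda t$. Theorem \ref{thm_thin} gives one spanning tree in which every $x\in Y$ is crossed at most $C_0\lambda$ times. A depth-first walk traverses each of its edges twice. So in the order of first visits, every $x\in Y$ changes label at most $2C_0\lambda$ times. Pull this order back to $H$, breaking ties by a fixed linear order.

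The linear orders of $H$ form a compact subset of $\{0,1\}^{H\times H}$. Those in which a given $x$ changes label at most $2C_0\lambda$ times form a closed set. We have shown that any finitely many of these closed sets intersect, so all of them do.

\medskip
\noindent\textbf{3 implies 4:} Fix an order witnessing $\cro(H)$, and put $k=\cro(H)+1$. For each $x$ there are final segments $U_{x,1},\dots,U_{x,k}$ of $H$, possibly empty or equal to $H$, such that $h(x)$ is the parity of the number of them that contain $h$. Let $t_h(x,i)=1$ if and only if $h\in U_{x,i}$. The sets $t_h$ increase with $h$. They form a chain, which has VC-dimension at most 1.

\medskip
\noindent\textbf{4 implies 1:} Take $G$ from Claim \ref{claim_bd}. For $i\le k$, let $g_{x,i}$ be obtained from $G((x,i))$ by taking parities over $[k]$, and obtain $g_{x,k+1}$ from $G(\emptyset)$ in the same way. Given $h$ and $S$, apply Claim \ref{claim_bd} to the corresponding $t$ and to $S\times[k]$. This shows that $\comp(H)\le k+1$.
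\end{proof}

\subsection{Some consequences} \label{subsec_conseq}

\noindent\textbf{Arbitrary reconstructions can be replaced by proper ones.} Suppose that $\Xcal$ is finite and $\comp(H)=k$. Then $H$ is contained in a class that has a \emph{proper} scheme with $O(k^5)$ messages. To see this, walk through $H$ in an order witnessing $\cro(H)$, flipping one coordinate at a time along shortest paths. Let $H'$ be the set of functions visited. Assign to each $x$ the starting point of the walk, and the at most $\cro(H)$ functions reached by flipping $x$. On any $S$, a function on the walk agrees with the one reached at the latest flip of a coordinate in $S$, or with the starting point if there was no such flip.

\medskip
\noindent\textbf{Such classes embed into halfspaces.} Let $H=\{h_1,\dots,h_s\}$ be listed in an order witnessing $\cro(H)$. For each $x$, some polynomial of degree at most $\cro(H)$ is positive at $j$ when $h_j(x)=1$ and negative at $j$ otherwise. By this standard argument (see \cite{AMY}), the sign-rank of $H$ is $O(\comp(H)^5)$.

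\medskip
\noindent\textbf{Linearly many labelings are not enough.} The dyadic intervals $[a2^j,(a+1)2^j)$ of the nonnegative integers induce at most $2m$ labelings on $m$ points. Let $P$ be uniform on $[0,2^D)$. Distinct dyadic subintervals $I,J$ satisfy $P(I\sd J)\ge P(I)/2$, and this also holds for $J=\emptyset$. Root a spanning tree at $\emptyset$ and charge each edge to its endpoint farther from the root. Each of the $D+1$ scales contributes at least $1/2$. So this class has infinite length, and it has no single-instance scheme.

\section{Classes that compress into a single instance are short}

\subsection{More preliminaries}

In this section $|\Xcal|=n$ is finite, and $(g_{x,i})$ is a scheme for $H$ with $k$ messages. We write $d(u,w)=|u\sd w|$ for the Hamming distance, extended to sets by taking minima. Let $\ell$ be the least Hamming length of a spanning tree on $H$.

\begin{definition}
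A \emph{block} is a nonempty set $A\subseteq\{0,1\}^{\Xcal}$ together with a set $F_A\subseteq\Xcal$ of \emph{free} coordinates, such that all members of $A$ agree outside $F_A$. Its \emph{cube} $Q_A$ consists of all the functions that agree with them outside $F_A$.
\end{definition}

We will connect $H$ by repeatedly contracting cycles of blocks, as in Edmonds' branching algorithm \cite{Ed}. The next lemma lets the free coordinates pay for the edges of such a cycle.

\begin{lemma} \label{lem_cycle}
Let $A_1,\dots,A_t$ be blocks and let $q_j\in A_j$, with indices modulo $t$. Put
\[E_j=(q_j\sd q_{j+1})\setminus F_{A_j},\qquad F=\bigcup_j(F_{A_j}\cup E_j).\]
Then $\bigcup_jA_j$ is a block with free set $F$. If $c_y$ of the edges $q_jq_{j+1}$ cross $y$, then
\[\mathbf 1[y\in F]\ \le\ |\{j: y\in F_{A_j}\cup E_j\}|-c_y/2 .\]
\end{lemma}

\begin{proof}
Outside $F$, the members of $A_j$ agree with $q_j$, and $q_j$ agrees with $q_{j+1}$. The inequality is clear if $c_y=0$. Otherwise $c_y\ge2$, since the edges form a closed walk. As $y$ lies in at least $c_y$ of the sets $F_{A_j}\cup E_j$, the right side is at least $c_y/2\ge1$.
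\end{proof}

For proper schemes this lemma is all one needs. The following claim is not used later, but it shows the mechanism, and its bound is linear.

\begin{claim} \label{claim_proper}
If the scheme is proper, then $\cro(H)\le2k$.
\end{claim}

\begin{proof}
Start with the blocks $\{h\}$, $h\in H$, where $x$ is free in $\{h\}$ if $h=g_{x,i}$ for some $i$. Each coordinate is free in at most $k$ blocks. Merging will preserve the property that $g_{x,i}\in A$ implies $x\in F_A$.

While there are at least two blocks, every cube $Q_A$ contains a concept outside $A$. This is clear if $F_A=\Xcal$. Otherwise, compress a member of $A$ on $\Xcal\setminus F_A$. This gives $g_{x,i}\in Q_A$ with $x\notin F_A$, so $g_{x,i}\notin A$. Following these concepts from block to block yields a cycle with every $E_j$ empty, which we merge by Lemma \ref{lem_cycle}.

Each merge lowers the number of blocks in which $y$ is free by at least $c_y/2$. So the cycles cross $y$ at most $2k$ times in total. Their union is a connected Eulerian multigraph on $H$. Order $H$ by first visits along an Euler tour.
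\end{proof}

For the general case we also need a prediction bound.

\begin{theorem}[Haussler, Littlestone and Warmuth \cite{HLW}] \label{thm_hlw}
A class of VC-dimension at most $v$ over a finite domain, where $v\ge1$, has a deterministic learning rule with the following property. For every distribution and every target in the class, its expected error after $m\ge0$ independent labeled examples is at most $2v/(m+1)$.
\end{theorem}

We will apply it to the class $M\supseteq H$ of pointwise majorities of three, not necessarily distinct, members of $H$. By Claim \ref{claim_growth}, $|M|_S|\le(k|S|)^3$. Hence $v=\max\{1,VCdim(M)\}$ satisfies $v=O(\log 2k)$.

\begin{claim} \label{claim_packing}
There is $b=O(k^4)$ such that, for every $r>0$ and every $E\subseteq\Xcal$ with $|E|\le4600vr$, at most $b$ members of $M$ can pairwise differ on at least $r/1600$ points of $E$.
\end{claim}

\begin{proof}
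Suppose that $t\ge2$ members do. Each pair differs on an $\Omega(1/v)$ fraction of $E$. By a union bound, some $O(v\log t)$ points of $E$ separate all the pairs. So $t=O((kv\log t)^3)$. Since $v^3=O(k^{1/2})$ and $\log^3t=O(t^{1/8})$, we get $t=O(k^4)$.
\end{proof}

\subsection{A spanning tree of linear length}

\begin{theorem} \label{thm_short}
$\ell=O(k^5n)$.
\end{theorem}

A reconstruction $g_{x,i}$ outside $H$ does not lead to another block. We will let a block that meets it make $x$ free, at a cost of one unit. The danger is that many blocks do this with the same reconstruction. We will arrange that this can happen only at points of the following kind. Put $\eta=2^{-15}$.

\begin{definition}
Let $u\in\{0,1\}^{\Xcal}\setminus H$ and $\delta=d(u,H)$. We call $u$ an \emph{$N$-hub} if there are \emph{witnesses} $h_1,\dots,h_N\in H$ such that
\[d(h_j,u)\le11\delta\ \text{ for all } j,\qquad |(h_j\sd u)\cap(h_l\sd u)|\le\eta\delta\ \text{ for all } j\ne l.\]
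\end{definition}

\begin{proof}[Proof of Theorem \ref{thm_short}]
Put $c=10/\eta$ and $\theta=1/(8(c+1))$. Lemma \ref{lem_hubs} below provides $N=O(k^4)$ and a set $Z\subseteq\{0,1\}^{\Xcal}$ such that
\begin{equation} \label{eq_Z}
\sum_{z\in Z}d(z,H)\le\theta\ell,\qquad d(u,Z)\le\frac{d(u,H)}{100}\ \text{ for every $N$-hub } u.
\end{equation}
We construct a connected graph on $R=H\cup Z$.

\medskip
\noindent\textbf{The initial blocks:} Join each $z\in Z\setminus H$ to a nearest member of $H$. Call $z,z'\in Z$ \emph{close} if $d(z,z')\le\min\{d(z,H),d(z',H)\}$, and add a spanning forest of the closeness graph. Rooting this forest and charging each edge to its child shows that its length is at most $\theta\ell$. So the edges laid so far have total length $a\le2\theta\ell$.

The connected components are the initial blocks. The free coordinates of a component are those crossed by its edges. Every block meets $H$, and the potential
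\[\Phi=\sum_A|F_A|\]
starts at no more than $a$.

\medskip
\noindent\textbf{The moves:} An \emph{exit} of a block $A$ is a point $q\in R\setminus A$ with $d(q,Q_A)\le d(q,A)/4$. While there are at least two blocks, perform the first of the following moves that applies.

\begin{itemize}
\item \emph{Overlap.} Suppose that two blocks $A,B$ have intersecting cubes and $d(A,B)\le c\,|F_A\cap F_B|$. Join them by a shortest edge, and merge them with free set $F_A\cup F_B$. The result is a block because the cubes intersect. The potential drops by $|F_A\cap F_B|\ge d(A,B)/c$.

\item \emph{Cycle.} Suppose that every block has an exit. Then there are distinct blocks $A_1,\dots,A_t$, with $t\ge2$, and points $q_j\in A_j$ such that $q_{j+1}$ is an exit of $A_j$, cyclically. Add the edges $q_jq_{j+1}$, of total length $L$, and merge the blocks by Lemma \ref{lem_cycle}. Here
\[|E_j|=d(q_{j+1},Q_{A_j})\le d(q_j,q_{j+1})/4.\]
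Summing the inequality of that lemma over $y$, we see that $\Phi$ drops by at least $L/2-L/4\ge L/c$.

\item \emph{Growth.} Otherwise, pick a block $A$ with no exit. Then $F_A\ne\Xcal$. Compress a member of $A\cap H$ on $\Xcal\setminus F_A$. This gives $x\notin F_A$ and $i$ with $g_{x,i}\in Q_A$. Add $x$ to $F_A$, and say that $A$ \emph{uses} the pair $(x,i)$. The potential rises by 1.
\end{itemize}

The process terminates, since each move merges blocks or enlarges a free set. Each block is connected by the edges laid so far. The free set and the cube of the block containing a given point only grow.

Let $\Gamma$ be the number of growth moves. The final graph is connected and has length at most $a+c(a+\Gamma)$. Walking around one of its spanning trees and skipping the points outside $H$ gives
\[\ell\le2a+2c(a+\Gamma)\le4(c+1)\theta\ell+2c\Gamma=\ell/2+2c\Gamma .\]
So $\ell\le4c\Gamma$. There are $kn$ pairs $(x,i)$, so it remains to show that each is used at most $N$ times.

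\medskip
\noindent\textbf{Counting the uses:} Fix $(x,i)$, and put $g=g_{x,i}$ and $\delta=d(g,H)$. Let $A_1,A_2,\dots$ be the blocks that use this pair, in order of time, each taken at the moment of its use. They are pairwise disjoint, because $x$ is free in every later block containing $A_j$.

At that moment $g\in Q_{A_j}$, and $A_j$ has no exit. Hence every $q\in R\setminus A_j$ satisfies
\[d(g,A_j)\le d(g,q)+d(q,A_j)\le d(g,q)+4d(q,Q_{A_j})\le5d(g,q).\]
The bound is trivial for $q\in A_j$, so
\begin{equation} \label{eq_near}
d(g,A_j)\le5\,d(g,R).
\end{equation}

\begin{itemize}
\item If $g\in H$, then every $A_j$ contains $g$, so there is at most one use.

\item If $g$ is an $N$-hub, then by (\ref{eq_Z}) and (\ref{eq_near}) every $A_j$ contains a point within $\delta/20$ of $g$. Such points are at distance at least $19\delta/20$ from $H$, so they belong to $Z$. Any two of them are within $\delta/10$ of each other, and therefore close. They all lie in one initial block, so again there is at most one use.

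\item In the remaining case, (\ref{eq_near}) gives $q_j\in A_j$ with $d(g,q_j)\le5\delta$. Then $d(q_j,H)\le6\delta$, so the initial block of $q_j$ contains some $h_j\in H$ with $d(g,h_j)\le11\delta$. Since $g\in Q_{A_j}$, we have $h_j\sd g\subseteq F_{A_j}$.

Let $j<l$, and let $B$ be the block containing $A_j$ when $A_l$ uses the pair. Then $B\ne A_l$, both cubes contain $g$, and $d(B,A_l)\le10\delta$. The overlap move did not apply, so
\[|(h_j\sd g)\cap(h_l\sd g)|\le|F_B\cap F_{A_l}|<10\delta/c=\eta\delta .\]
As $g$ is not an $N$-hub, there are fewer than $N$ uses. \qedhere
\end{itemize}
\end{proof}

It remains to show that all the hubs can be approximated at a small fraction of the cost of connecting $H$. The first half of the argument adapts the use of prediction in Haussler's packing theorem \cite{Ha}. The second half is a summation over scales in the spirit of \cite{Jo}.

\begin{lemma} \label{lem_hubs}
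For every $0<\theta\le1$ there are $N=O(k^4/\theta)$ and $Z\subseteq\{0,1\}^{\Xcal}$ satisfying (\ref{eq_Z}).
\end{lemma}

\begin{proof}
Take $b\ge1$ from Claim \ref{claim_packing}, and let $N=\lceil(16b/\eta)(48+69/\theta)\rceil$.

\medskip
\noindent\textbf{The set $Z$:} Fix $r\in\{1,2,4,\dots\}$, and consider the $N$-hubs $u$ with $r\le d(u,H)<2r$. Fix witnesses for each. The sets $h_j\sd u$ have sizes between $r$ and $22r$, and their pairwise intersections have size at most $2\eta r$.

Let $z(u)\in M$ be the majority of the first three witnesses. It differs from $u$ only where at least two of them do, so $d(z(u),u)\le6\eta r$. Let $Z_r$ be a maximal subset of the points $z(u)$ with pairwise distances greater than $r/200$, and let $Z=\bigcup_rZ_r$.

Each of these hubs is within $r/200+6\eta r\le r/100$ of $Z_r$, which gives the second part of (\ref{eq_Z}). Also $d(z,H)\le3r$ for $z\in Z_r$. So it suffices to prove that
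\begin{equation} \label{eq_sum}
\sum_r3r|Z_r|\le\theta\ell .
\end{equation}

For each $z\in Z_r$ choose one hub $u$ of this scale with $z(u)=z$. Among all the witnesses of the chosen hubs, let $W_r$ be a maximal subset with pairwise distances greater than $\eta r$. Replace each witness $h_j$ of $u$ by some $w_j\in W_r$ within $\eta r$ of it. The sets $w_j\sd z$ and $h_j\sd u$ differ in at most $7\eta r$ points, so
\begin{equation} \label{eq_rays}
r/2\le d(z,w_j)\le23r,\qquad |(w_j\sd z)\cap(w_l\sd z)|\le16\eta r=r/2048\quad(j\ne l).
\end{equation}
In particular the $w_j$ are distinct. Call the pairs $(z,w_j)$ \emph{links}. There are $N|Z_r|$ links, and every point of $W_r$ is within $23r$ of $Z_r$.

\medskip
\noindent\textbf{There are many more witnesses than hubs:} We show that
\begin{equation} \label{eq_count}
|W_r|\ge\frac{N}{4b}\,|Z_r| .
\end{equation}
Draw $m=\lfloor n/(230r)\rfloor$ independent uniform points of $\Xcal$. For $f\in M$, label them by $f$ and run the rule of Theorem \ref{thm_hlw} for $M$. Let $E_f$ be the set on which its output differs from $f$. The expected size of $E_f$ is at most $2vn/(m+1)\le460vr$.

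Call a link $(z,w)$ \emph{good} if the sample avoids $z\sd w$, $|E_z|\le4600vr$, and $|E_w|\le4600vr$. Each of these three conditions fails with probability at most $1/10$. So we can fix a sample for which at least half of the links are good.

For a good link, the rule receives the same input from $z$ and from $w$. Thus $z\sd w=E_z\sd E_w$, and the set
\[D(z,w)=(z\sd w)\cap E_z\]
is also equal to $(z\sd w)\setminus E_w$. There are two kinds of good links.

\begin{itemize}
\item Those with $|D(z,w)|\ge r/800$. If $(z,w)$ and $(z,w')$ are two such links, then by (\ref{eq_rays}) $w$ and $w'$ differ on at least $r/800-r/2048\ge r/1600$ points of $E_z$. By Claim \ref{claim_packing}, each $z$ lies in at most $b$ links of this kind.

\item Those with $|D(z,w)|<r/800$. If $(z,w)$ and $(z',w)$ are two such links, then $z$ and $z'$ differ on fewer than $r/400$ points outside $E_w$. Since $d(z,z')>r/200$, they differ on more than $r/400$ points of $E_w$. So each $w$ lies in at most $b$ links of this kind.
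\end{itemize}
Therefore $N|Z_r|/2\le b|Z_r|+b|W_r|$. Since $N\ge4b$, this gives (\ref{eq_count}).

\medskip
\noindent\textbf{Summing over the scales:} Draw a shortest spanning tree of $H$ with straight segments in $\mathbb R^{\Xcal}$, equipped with the $\ell_1$ norm. This is a connected set $K\supseteq H$. For $s>0$, let $\tau(s)$ be the infimum of the sum of the diameters, over all finite covers of $K$ by sets of diameter at most $s$. The function $\tau$ is nonincreasing. Cutting the segments into short pieces shows that $0\le\tau(s)\le\ell$.

Suppose that $Z_r\ne\emptyset$, so that $|W_r|\ge2$. Put $s=\eta r/4$, and take a finite cover of $K$ by sets of diameter at most $s$. The points of $W_r$ lie on $K$ and are more than $4s$ apart. For $w\in W_r$, the distance from $w$ is a 1-Lipschitz function, and by connectedness it takes every value in $[0,s]$ on $K$. Hence the sets of the cover that meet the closed ball of radius $s$ around $w$ have total diameter at least $s$. No set of the cover meets two of these balls.

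All these sets lie within the balls of radius $24r$ around the points of $Z_r$. Replacing them by those balls gives a cover by sets of diameter at most $48r$, and shows that
\[\tau(48r)\le\tau(s)-s|W_r|+48r|Z_r| .\]
By (\ref{eq_count}) and the choice of $N$, we have $s|W_r|\ge(48+69/\theta)\,r|Z_r|$. Since $s=2^{-17}r$, it follows that
\[\frac{69}{\theta}\,r|Z_r|\le\tau(2^{-17}r)-\tau(2^{6}r).\]
This also holds when $Z_r=\emptyset$. Summed over $r=1,2,4,\dots$, the right side telescopes to at most $23\ell$, which proves (\ref{eq_sum}).
\end{proof}

Why does a scheme give more than the bound on the number of labelings that it implies? That bound shows that at most about $n/r$ concepts can be pairwise $r$ apart. It therefore allows each of the $\log n$ scales to contribute about $n$ to the length, as happens for the dyadic intervals. A scheme also ties each labeling to a coordinate of the sample, through one list of $kn$ pairs that serves all the scales at once. The proof above charges each pair a bounded number of times in total.

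We do not know the best exponent in Theorem \ref{thm_short}. In particular, we do not know whether the linear bound of Claim \ref{claim_proper} extends, up to a constant factor, to schemes that are not proper.

\end{document}
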